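# An Exact Criterion For A Long-Horizon Functional Strong Law In A Non-Stationary Loss Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies how long the fluid limit of an initially empty $M_t/G/n/n$ loss model remains valid when the service time $S$ has a density and a finite mean. Call $S$ resonant if $\lceil S/h\rceil$ is almost surely even for some $h>0$. If $S$ is not resonant, the error in the fraction of occupied servers is sub-Gaussian on the scale $n^{-1/2}$ over every unit time interval, with a constant that depends on neither the interval nor the arrival rate. The functional strong law then holds on $[0,T_n]$ whenever $\log T_n=o(n)$, and no longer horizon works for all arrival rates. If $S$ is resonant, there is a locally integrable arrival rate for which even the weak law fails on $[0,n]$.

## 1. Introduction

This note extends the functional strong law of large numbers (FSLLN) for the $M_t/G/n/n$ loss model to horizons that grow with the number of servers. Let $\rho^n_t$ be the fraction of occupied servers under the arrival rate $n\lambda$. The main theorem of Chakraborty and Honnappa [1] states that $\rho^n$ converges almost surely, uniformly on each fixed interval $[0,T]$, to the solution $\rho$ of a Volterra equation. A fixed horizon does not show whether errors accumulate over many service cycles. Since $\lambda$ is arbitrary, there is also no equilibrium with which to compare the system.

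We give an exact criterion for systems that start empty, with locally integrable $\lambda$ and a service law $F$ that has a density and a finite mean. Call $F$ *resonant* if it is carried by $[h,2h]\cup[3h,4h]\cup\cdots$ for some $h>0$. Theorem 3.5 shows that for non-resonant $F$,
$$\mathbf P\Big(\sup_{t-1\le s\le t}|\rho^n_s-\rho_s|>\varepsilon\Big)\le 2e^{-cn\varepsilon^2}\qquad\text{for all }n,\ t,\ \varepsilon\text{ and }\lambda,$$
where $c>0$ depends only on $F$. The FSLLN therefore holds on every horizon $e^{o(n)}$. For every resonant $F$, in contrast, some unbounded arrival rate makes the weak law fail on $[0,n]$. Exponential, gamma, Weibull and lognormal laws are non-resonant. A law whose support is $[a,b]$ is non-resonant exactly when $b>2a$.

The proof starts from the decomposition of $\rho^n$ in [1] into noise and drift. The difference between the stochastic and the fluid cumulative losses can only move towards a noisy $F$-average of its own past. We prove that without noise, and given an infinite past, such a function with bounded increments is constant unless $F$ is resonant. A compactness argument turns this into a bound on the error by a summable convolution of the noise. For resonant $F$, bursts of arrivals split the servers into two groups whose sizes have no restoring force.

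**Related Literature.** Many-server fluid limits with general service times go back to Kaspi and Ramanan [2] and Reed [3]. The closest work is that of Wang and Chakraborty. In [4] they refine the proof in [1] and interpret its equation through an acceptance fraction, as we do. In [5] they express the limit through a Volterra–Skorokhod reflection map and allow general arrival processes. These limit theorems concern a fixed horizon, and the Lipschitz constant in [5, Proposition 3.10] grows with it. For exponential service, long-time behavior under time-varying rates is studied in [6, 7]. Liu and Whitt [8] showed that an overloaded fluid queue with deterministic service remembers its initial state. Resonance is a related effect for laws with a density.

Three techniques are borrowed. The departure decomposition in Lemma 3.4 follows Krichagina and Puhalskii [9]; see also [2, 3]. Deducing an estimate from a Liouville theorem by compactness is a standard device in elliptic theory [10]. The count of alternations in Lemma 3.9 is in the spirit of discrete Lyapunov functions for delay equations [11].

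## 2. Preliminaries

### 2.1. Notations

Throughout, $S>0$ has law $F$, density $\nu$ and mean $m<\infty$, and $\bar F=1-F$. We choose the time unit so that $q:=\bar F(1)>0$, which affects only constants. The letter $C$ denotes constants that depend only on $F$. Functions on $[0,\infty)$ are extended by zero to negative times. We write $F*f(t)=\int f(t-y)F(dy)$ and
$$\|f\|_T=\sup_{[0,T]}|f|,\qquad |f|_t=\sup_{[t-1,t]}|f|,\qquad \omega_f(t)=\sup_{r,s\in[t-1,t]}|f(r)-f(s)|.$$

### 2.2. Functions that follow a target

We say that $v$ *follows* $g$ on an interval if, for all $r\le t$ in that interval,
$$\min\Big\{v(r),\inf_{[r,t]}g\Big\}\le v(t)\le\max\Big\{v(r),\sup_{[r,t]}g\Big\}.\tag{1}$$
In that case $-v$ follows $-g$.

**Lemma 2.1.** *Let $v=L-L'$ with $L,L'$ nondecreasing and right continuous. If $dL$ is carried by $\{v\le g\}$ and $dL'$ by $\{v\ge g\}$, then $v$ follows $g$.*

*Proof.* Let $c$ be the right side of (1) and suppose $v(t)>c$. Put $s=\sup\{s'\in[r,t]:v(s')\le c\}$. Then $v(s)\le c$, since otherwise $v$ would jump upwards at a point where $v>g$. On $(s,t]$ we have $v>g$, so $v(t)\le v(s)$, a contradiction. The lower bound is symmetric. ∎

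**Lemma 2.2.** *Let $v_j$ follow $g_j$ on $(-\infty,0]$. Suppose the $v_j$ are locally uniformly bounded and $g_j\to g$ locally uniformly, with $g$ continuous. Then a subsequence of $(v_j)$ converges pointwise to a function that follows $g$.*

*Proof.* Pass to a subsequence that converges on the rationals, with limit $v$. Then (1) holds for rational $r,t$.

Suppose the lower and upper limits of $v$ from one side of a point $t$ are $a<b$. Then (1) gives $b\le\max\{a,g(t)\}$ and $a\ge\min\{b,g(t)\}$. Hence $b\le g(t)\le a$, which is impossible. So one-sided limits exist, and outside a countable set they have a common value $\ell(t)$.

At such a point let $a$ be a limit point of $v_j(t)$. By (1), $a$ lies between $\ell(t)$ and $g(t)$, and $\ell(t)$ lies between $a$ and $g(t)$. Thus $a=\ell(t)$. A further diagonal subsequence handles the countable set, and (1) passes to the limit. ∎

**Lemma 2.3.** *Let $v$ be a locally bounded Borel function of at most linear growth that follows $F*v+\xi$ on $(-\infty,t]$. Let $r\le t\le r+k$ with $k\in\mathbb N$, let $R\in[1,\infty]$, and suppose $c=\sup_{[r-R,r]}v$ is finite. Then*
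$$v(t)\le c+\frac1q\sum_{i=0}^{k-1}\phi_i,\qquad \phi_i=\sup_{s\in[r+i,r+i+1],\ s\le t}\Big(|\xi(s)|+\mathbf E\big[(v(s-S)-c)^+;S>R+i\big]\Big),$$
*where an empty supremum is zero.*

*Proof.* Let $M_i$ be the supremum of $v-c$ on $[r-R,(r+i)\wedge t]$, so that $M_0=0$. For $s$ as in $\phi_i$,
$$v(s-S)-c\le M_{i+1}\mathbf 1_{\{S\le1\}}+M_i\mathbf 1_{\{S>1\}}+(v(s-S)-c)^+\mathbf 1_{\{S>R+i\}}.$$
By (1), $M_{i+1}\le\max\{M_i,(1-q)M_{i+1}+qM_i+\phi_i\}$. Hence $M_{i+1}\le M_i+\phi_i/q$. ∎

If $v$ vanishes on $(-\infty,0]$, we may take $r=0$ and $R=\infty$ and apply the lemma to $\pm v$. This gives
$$\|v\|_k\le q^{-1}\sum_{i=1}^k|\xi|_i.\tag{2}$$

### 2.3. Counting processes

The following bounds are standard. The compensator need not be continuous.

**Lemma 2.4.** *Let $N$ be a counting process on a bounded interval with compensator $\tilde N$, both starting from zero. Denote their terminal values by $N_\infty$ and $\tilde N_\infty$. For $p\ge1$,*
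$$\big\|\sup|N-\tilde N|\big\|_{L^p}\le3\sqrt{p\|\tilde N_\infty\|_{L^p}}+3p.$$
*Moreover, each of $\|N_\infty\|_{L^p}$ and $\|\tilde N_\infty\|_{L^p}$ is at most twice the other plus $8p$.*

*Proof.* For $|\vartheta|\le1$ the process $\exp(\vartheta N-(e^\vartheta-1)\tilde N)$ is a supermartingale, and $e^\vartheta-1\le\vartheta+\vartheta^2$. For $0<\vartheta\le1$ the maximal inequality gives
$$\sup|N-\tilde N|\le\vartheta\tilde N_\infty+Z/\vartheta,$$
where $Z\ge0$ and $\mathbf P(Z>x)\le2e^{-x}$. In particular $\|Z\|_{L^p}\le2p$. Take $\vartheta^2=\min\{1,p/\|\tilde N_\infty\|_{L^p}\}$ for the first claim and $\vartheta=1/2$ for the second. ∎

## 3. Model and Results

### 3.1. Description of model

**Assumption 3.1.** The $n$th system has

1. Poisson arrivals at epochs $\tau_i$ with rate $n\lambda$, where $\lambda\ge0$ is locally integrable;
2. i.i.d. service times $S_i$, independent of the arrivals, whose law $F$ has a density and a finite mean;
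3. $n$ servers, no buffer, and no jobs at time $0$.

The systems are defined on one probability space, with arbitrary dependence across $n$.

**Definition 3.2.** The law $F$ is *resonant at scale $h>0$* if $S\in\bigcup_{l\ge1}[(2l-1)h,2lh]$ almost surely. It is *resonant* if this holds for some $h$.

**Remark 3.3.** Resonance at scale $h$ means that $\sin(\pi S/h)\le0$ almost surely, or equivalently that $\lceil S/h\rceil$ is almost surely even. It is impossible if the support of $F$ contains $0$ or a half-line. If the support is an interval $[a,b]$, it must lie in a single interval $[(2l-1)h,2lh]$. This can be arranged exactly when $b\le2a$.

Let $nA^n_t$ and $nD^n_t$ count the admissions and the departures up to time $t$, so that $\rho^n=A^n-D^n$. Put
$$\Lambda_t=\int_0^t\lambda_u\,du,\qquad K^n_t=\int_0^t\mathbf 1_{\{\rho^n_{u-}<1\}}\lambda_u\,du .$$
Use the filtration that reveals each service time on arrival. Then the pairs $(u,x)=(\tau_i,S_i)$ of admitted jobs form a marked point process with compensator $n\,dK^n_u\,F(dx)$.

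### 3.2. Fraction of occupied servers

The fluid limit is the function $\rho\le1$ determined by
$$\rho_t=\int_0^tw_u\bar F(t-u)\lambda_u\,du,\qquad \mathbf 1_{\{\rho_u<1\}}\le w_u\le1\quad\text{a.e.}\tag{3}$$
This is the equation of [1], read as in [4]; see Proposition 3.8. With $K_t=\int_0^tw_u\lambda_u\,du$ it reads $\rho=K-F*K$. Define
$$X^n=(A^n-K^n)-(D^n-F*K^n),\qquad\Delta^n=(\Lambda-K^n)-(\Lambda-K).$$
Here $X^n$ is the mean-zero noise term of [1], and
$$\rho^n-\rho=F*\Delta^n+X^n-\Delta^n.\tag{4}$$

The process $\Lambda-K^n$ increases only when $\rho^n=1$, and then (4) is nonnegative. The function $\Lambda-K$ increases only when $\rho=1$, and then (4) is nonpositive. By Lemma 2.1,
$$\Delta^n\ \text{ follows }\ F*\Delta^n+X^n\ \text{ on }\mathbb R.\tag{5}$$

We first bound the noise independently of $t$ and $\lambda$.

**Lemma 3.4.** *Under Assumption 3.1, $\big\||X^n|_t\big\|_{L^p}\le C\sqrt{p/n}$ for all $t$ and $1\le p\le n$.*

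*Proof.* Put $\theta=\sqrt{p/n}\le1$. Within this proof we drop the superscript $n$.

At most $n$ admitted jobs satisfy $u\le t<u+x$. Applying Lemma 2.4 to the process that counts them gives $\|X_t\|_{L^p}\le C\theta$. It remains to bound $\omega_X(t)$.

At most $n$ admitted jobs satisfy $t-1<u\le t$ and $x>1$. Their count has total compensator $nq\,\omega_K(t)$. Lemma 2.4 therefore gives $\|\omega_K(t)\|_{L^p}\le10/q$, and then $\|\omega_A(t)\|_{L^p}\le C$, for all $t$. For $y\ge0$ let
$$Y^y_s=n^{-1}\#\{\text{admitted jobs with }u\le s,\ x>y\}-\bar F(y)K_s .$$
By Lemma 2.4 again,
$$\|\omega_{Y^y}(t)\|_{L^p}\le C\Big(\theta\sqrt{\bar F(y)}+\theta^2\Big).\tag{6}$$
Since $A-K=Y^0$, only $D-F*K$ is left. Choose $b$ with $\bar F(b)=\theta$, and write $D=D'+D''$ according to whether $x\le b$ or $x>b$.

*Long jobs.* The process $H_s=\int_b^\infty K_{s-y}F(dy)$ is nondecreasing, and $\|\omega_H(t)\|_{L^p}\le C\theta$ by Minkowski's inequality. The admitted jobs with $x>b$ and $t-1<u+x\le t$ number $n\omega_{D''}(t)$, and their count has total compensator $n\omega_H(t)$. Hence $\|\omega_{D''}(t)\|_{L^p}\le C\theta$.

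*Short jobs.* Let $\mathcal G_s$ be generated by all arrival epochs and the events $\{\tau_i+S_i\le r\}$, $r\le s$. In this filtration job $i$ completes at rate $\nu(y)/\bar F(y)$ at age $y$, and its admission is known at time $\tau_i$. The $\mathcal G$-compensator of $nD'$ at time $s$ is thus
$$\sum_{i\text{ admitted}}\int_0^b\mathbf 1_{\{\tau_i\le s-y,\ S_i>y\}}\frac{F(dy)}{\bar F(y)}=n\int_0^b\Big(K_{s-y}+\frac{Y^y_{s-y}}{\bar F(y)}\Big)F(dy).$$
Writing $nM$ for the compensated process, we obtain
$$D_s-F*K(s)=M_s+\int_0^bY^y_{s-y}\frac{F(dy)}{\bar F(y)}+D''_s-H_s .$$
At most $n+n\omega_A(t)$ jobs depart in $(t-1,t]$, so Lemma 2.4 gives $\|\omega_M(t)\|_{L^p}\le C\theta$. By (6), the oscillation of the integral over $[t-1,t]$ has $L^p$ norm at most $C(2\theta+\theta^2\log(1/\theta))\le C\theta$. ∎

Combining the lemma with (2), (4) and (5), we find for every $F$, resonant or not,
$$\mathbf E\|\rho^n-\rho\|_T\le CT/\sqrt n,\qquad T\ge1.\tag{7}$$

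We now state the main result. Its proof uses Theorems 3.10 and 3.11, whose proofs do not depend on it.

**Theorem 3.5.** *Let Assumption 3.1 hold. For a given $F$, the following are equivalent.*

*(i) $F$ is not resonant.*

*(ii) There is $c>0$ such that for every $\lambda$, $n\ge1$, $t\ge0$ and $\varepsilon>0$,*
$$\mathbf P\big(|\rho^n-\rho|_t>\varepsilon\big)\le2e^{-cn\varepsilon^2}.$$

*(iii) For every $\lambda$ and every sequence $T_n\ge1$ with $\log T_n=o(n)$,*
$$\lim_{n\to\infty}\ \sup_{t\in[0,T_n]}|\rho^n_t-\rho_t|=0\quad\text{almost surely.}$$

*(iv) For every $\lambda$, $\sup_{t\in[0,n]}|\rho^n_t-\rho_t|\to0$ in probability.*

*(v) For every $\lambda$, $\sup_{t\ge0}\mathbf E|\rho^n_t-\rho_t|\to0$.*

*Proof.* Assume (i). By (4), (5) and Theorem 3.10,
$$\omega_{\Delta^n}(t)+|\rho^n-\rho|_t\le\sum_{k\ge0}\kappa_k|X^n|_{t-k},\tag{8}$$
where $(\kappa_k)$ is summable and depends only on $F$. Lemma 3.4 gives $\big\||\rho^n-\rho|_t\big\|_{L^p}\le C\sqrt{p/n}$ for $1\le p\le n$. The same bound holds for $p>n$, because $|\rho^n-\rho|\le1$. Expanding the exponential gives $\mathbf E\exp(cn|\rho^n-\rho|_t^2)\le2$ for some $c=c(F)>0$. This proves (ii).

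Statement (ii) implies (v) by integration. It implies (iii) by a union bound over $\lceil T_n\rceil$ unit intervals and the Borel–Cantelli lemma. Clearly (iii) implies (iv). Finally, Theorem 3.11 shows that (iv) and (v) both fail if $F$ is resonant. ∎

The scale $n^{-1/2}$ cannot be improved, since the number of busy servers agrees with a Poisson infinite-server count until the first blocking.

We next allow jobs at time $0$. Let $Z^n_t$ be the fraction of servers still held by these jobs at time $t$, and assume $Z^n$ is independent of $(\tau_i,S_i)_{i\ge1}$. Let $Z:[0,\infty)\to[0,1]$ be nonincreasing and right continuous, and let $\rho$ solve (3) with $Z_t$ added to the integral.

**Corollary 3.6.** *In this setting, if $F$ is not resonant, then for all $n$ and $t$,*
$$\mathbf E|\rho^n-\rho|_t\le\frac C{\sqrt n}+\sum_{k\ge0}\kappa_k\,\mathbf E|Z^n-Z|_{t-k}.$$
*If $Z^n_t\to0$ almost surely and $Z_t\to0$ as $t\to\infty$, then $\limsup_{t\to\infty}\mathbf E|\rho^n-\rho|_t\le C/\sqrt n$, even when the two initial states are unrelated.*

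*Proof.* Let $A^n$ and $D^n$ count only new jobs. Lemma 3.4 holds conditionally on $Z^n$, with the same proof. Relations (4), (5) and (8) hold with $X^n+Z^n-Z$ in place of $X^n$. The last claim follows by dominated convergence. ∎

The Poisson assumption can also be removed.

**Corollary 3.7.** *In Assumption 3.1, replace the Poisson arrivals by a simple point process on $(0,\infty)$ with counting function $n\Lambda^n$. Suppose $F$ is not resonant, $\log T_n=o(n)$, and $\sup_{t\le T_n}\omega_{\Lambda^n-\Lambda}(t)\to0$ almost surely. Then $\|\rho^n-\rho\|_{T_n}\to0$ almost surely.*

*Proof.* Condition on the arrival epochs. Then $A^n$ is predictable, and the admitted jobs have compensator $n\,dA^n_uF(dx)$. The proof of Lemma 3.4 applies with $K^n=A^n$. Markov's inequality with $p$ a small multiple of $n$, a union bound and the Borel–Cantelli lemma give $\|X^n\|_{T_n}\to0$ almost surely.

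Put $G=\Lambda^n-\Lambda$ and $\Delta^n=(\Lambda^n-A^n)-(\Lambda-K)$. Almost surely no departure occurs at an arrival epoch, so $\rho^n=1$ at every blocked arrival. Hence (4) and (5) hold with $X^n+G-F*G$ in place of $X^n$. Since $\|G-F*G\|_{T_n}\le(m+1)\sup_{t\le T_n}\omega_G(t)$, Theorem 3.10 completes the proof. ∎

### 3.3. Existence, uniqueness and stability of the fluid limit

Well-posedness is known [4, 5]. We include a short proof.

**Proposition 3.8.** *Equation (3), with or without the term $Z$, has a solution, and $\rho$ and $K$ are unique.*

*Proof.* Replace $w$ by $w^j=\min\{1,j(1-\rho^j)^+\}$. The resulting equation has a solution $\rho^j$ by Picard iteration. This solution has no upward jumps and is nonincreasing while above $1$, so $\rho^j\le1$. Along a subsequence $w^j\to w$ weak-star in $L^\infty$. Then $\rho^j$ converges pointwise to the corresponding $\rho$. Where $\rho<1$ we have $w^j\to1$, so $w=1$ almost everywhere on that set.

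For two solutions, $K-K'$ follows $F*(K-K')$ by the argument for (5). By (2), $K=K'$. ∎

Non-resonance enters through the following Liouville property.

**Lemma 3.9.** *Suppose $F$ is not resonant. If a Borel function $v$ on $(-\infty,0]$ satisfies $\sup_{t\le0}\omega_v(t)<\infty$ and follows $F*v$, then $v$ is constant.*

*Proof.* Fix $R\ge1$ with $\mathbf E[S;S>R]\le q/4$.

*Step 1: $v$ is bounded.* Let $\Omega(x)=\sup_{|t-s|\le x}|v(t)-v(s)|$. This is finite, and $\Omega(y)\le(1+y/k)\Omega(k)$.

Apply Lemma 2.3 to $\pm v$. On the event $\{S>R+i\}$ appearing there, $r-S\le s-S\le r$, so $(v(s-S)-c)^+\le\Omega(S)$. At most $\min\{k,S\}\mathbf 1_{\{S>R\}}$ indices $i<k$ satisfy $S>R+i$. Since $(1+S/k)\min\{k,S\}\le2S$,
$$\Omega(k)\le\Omega(R)+\frac2q\,\mathbf E[S;S>R]\,\Omega(k)\le\Omega(R)+\frac12\Omega(k).$$
Thus $\Omega(k)\le2\Omega(R)$ for every $k$.

*Step 2: passage to a function that attains its extremes.* Suppose $v$ is not constant, and normalize it so that $\inf v=0$ and $\sup v=1$. With $c=\sup_{[r-R,r]}v$, Lemma 2.3 gives $v(t)\le c+(1-c)/4$ for all $t\ge r$. Hence $\sup_{[r-R,r]}v\to1$ as $r\to-\infty$. Likewise $\inf_{[r-R,r]}v\to0$.

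So $v$ passes from near $0$ to near $1$, and from near $1$ to near $0$, within $[r-2R,r]$. By (1), the supremum and infimum of $F*v$ on that interval tend to $1$ and $0$.

The function $F*v$ is uniformly continuous, because $v$ is bounded and $F$ has a density. Apply the Arzelà–Ascoli theorem and Lemma 2.2 to the translates $v(\cdot-j)$, and call the limit $v$ again. It takes values in $[0,1]$ and follows $g=F*v$. The function $g$ takes both values $0$ and $1$ on every closed interval of length $2R$. Moreover,
$$g(t)\in\{0,1\}\quad\Longrightarrow\quad v(t-S)=g(t)\ \text{ almost surely}.\tag{9}$$

*Step 3: the extremes alternate.* By uniform continuity, the sets $\{g=0\}$ and $\{g=1\}$ are at a distance $\delta>0$. Split the set $\{t:v(t)\in\{0,1\}\}$ into *runs*: two of its points belong to the same run if $v$ is constant on the part of the set between them, endpoints included.

If $v$ takes alternating values in $\{0,1\}$ at $t_1<t_2<t_3$, then by (1) $g$ takes both values on $[t_1,t_3]$. So $t_3-t_1\ge\delta$, and a bounded interval meets finitely many runs. By (9), $v$ takes both values at arbitrarily negative times. Number the runs $0,1,2,\dots$ backwards in time. Let $x_k$ be the infimum of run $k$, and let $\chi_k$ be the value of $v$ on it. These values alternate.

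We claim that $g(x_k)=\chi_k$. Suppose $\chi_k=1$; the other case is symmetric. Take $s$ in run $k+1$. Then $v<1$ on $\{s\}\cup[s,x_k)$. So there are $r\le x_k\le t$ arbitrarily close to $x_k$ with $v(r)<1=v(t)$. By (1), $\sup_{[r,t]}g=1$, and continuity proves the claim.

Put $y_k=-x_k$. The claim gives $y_{k+1}-y_k\ge\delta$. Run $j\ge1$ lies in $[x_j,x_{j-1}]$, and $F$ has no atoms. Hence (9) shows that for $F$-almost every $s$ and every $k$ there is $j(k)>k$ with
$$y_{j(k)-1}<y_k+s<y_{j(k)},\qquad j(k)-k\ \text{ even}.$$

*Step 4: counting.* Fix such an $s$. The sequence $j(k)$ is nondecreasing, and consecutive terms have opposite parity. So $j(k)-k$ is nondecreasing. It is at most $1+s/\delta$, so it eventually equals a constant $2l$ with $l\ge1$. For all large $k$,
$$y_{k+2l-1}-y_k<s<y_{k+2l}-y_k .$$
Iterating these inequalities shows that $h=\liminf_k y_k/k$ satisfies $(2l-1)h\le s\le2lh$. Since $h$ does not depend on $s$, the law $F$ is resonant, a contradiction. ∎

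**Theorem 3.10.** *Suppose $F$ is not resonant. There is a summable sequence $\kappa_k\ge0$, depending only on $F$, with the following property. If $v$ and $\xi$ are locally bounded Borel functions that vanish on $(-\infty,0)$, and $v$ follows $F*v+\xi$ on $\mathbb R$, then*
$$\omega_v(t)+|F*v+\xi-v|_t\le\sum_{k\ge0}\kappa_k|\xi|_{t-k}\qquad\text{for all }t.$$

*Proof.* Let $F_R$ be the law of $S\wedge R$.

*Step 1: an estimate for truncated laws.* We claim that there is $C_0$ such that, for every $R\ge C_0$ and all locally bounded Borel $v,\xi$ vanishing on $(-\infty,0)$,
$$v\text{ follows }F_R*v+\xi\quad\Longrightarrow\quad\omega_v(t)\le C_0\sup_{s\le t}e^{-(t-s)/R}|\xi(s)|\ \text{ for all }t.\tag{10}$$

Otherwise (10) fails with $C_0=j$ for some $R_j\ge j$, $v_j$, $\xi_j$ and $t_j$. Choose a time $s\le t_j$ at which $e^{s/R_j}\omega_{v_j}(s)$ is at least half its supremum over $(-\infty,t_j]$. Translate this time to $0$, subtract a constant from $v_j$, and multiply $v_j$ and $\xi_j$ by a constant. We obtain, for $s\le0$,
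$$v_j(0)=0,\qquad\omega_{v_j}(0)=1,\qquad\omega_{v_j}(s)\le2e^{|s|/R_j},\qquad|\xi_j(s)|\le\frac2je^{|s|/R_j}.$$

The function $\tilde v_j=v_j\mathbf 1_{[-2R_j,0]}$ satisfies $|\tilde v_j(s)|\le2e^2(1+|s|)$. For $t\in[-R_j,0]$,
$$|F_{R_j}*v_j(t)-F*\tilde v_j(t)|\le4e^2\,\mathbf E[1+|t|+S;\,S>R_j],$$
which tends to $0$ locally uniformly. The functions $F*\tilde v_j$ are locally bounded and equicontinuous. This holds because $\nu\in L^1((1+|s|)ds)$ and translation is continuous in that space.

Along a subsequence, therefore, $g_j=F_{R_j}*v_j+\xi_j$ converges locally uniformly on $(-\infty,0]$ to a continuous $g$. By Lemma 2.2 we may assume that $v_j\to v$ pointwise, where $v$ follows $g$. Dominated convergence gives $g=F*v$, and $\omega_v\le2$. Lemma 3.9 now gives $v=g=0$. But (1) then yields
$$|v_j|_0\le\max\{|v_j(-1)|,|g_j|_0\}\to0,$$
contradicting $\omega_{v_j}(0)=1$.

*Step 2: removing the truncation.* Fix an integer $R\ge C_0$ with $12C_0\mathbf E[S;S>R]\le1$. Let $v,\xi$ be as in the theorem. Then $v$ follows $F_R*v+\xi+\zeta$, where
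$$\zeta(s)=\mathbf E[v(s-S)-v(s-R);\,S>R].$$
Put $\beta_i=\mathbf P(S>R,\ R+S>i)$. Then
$$\sup_{[t-R,t]}|\zeta|\le\sum_{i\ge0}\beta_i\,\omega_v(t-i),\qquad\sum_{i\ge0}\beta_i\le3\,\mathbf E[S;S>R].$$
Splitting the supremum in (10) into blocks of length $R$ gives
$$\omega_v(t)\le C_0\sum_{l\ge0}e^{-l}\Big(\sum_{i=0}^{R-1}|\xi|_{t-lR-i}+\sum_{i\ge0}\beta_i\,\omega_v(t-lR-i)\Big).$$
This has the form $\omega_v(t)\le\sum_ka_k|\xi|_{t-k}+\sum_kb_k\omega_v(t-k)$, with $\sum a_k<\infty$ and $\sum b_k\le1/2$. Since $\omega_v$ is bounded on $(-\infty,t]$, we may iterate. This bounds $\omega_v$ as required, with the summable kernel $\sum_{l\ge0}b^{*l}*a$.

Finally, $|F*v(s)-v(s)|\le\sum_{i\ge0}\bar F(i)\,\omega_v(s-i)$ and $\sum_i\bar F(i)\le m+1$. For $s\in[t-1,t]$ we have $\omega_v(s-i)\le\omega_v(t-i)+\omega_v(t-i-1)$. This bounds the second term. ∎

### 3.4. Failure on long horizons

**Theorem 3.11.** *Let Assumption 3.1 hold with $F$ resonant.*

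*(a) There is a $\lambda$ such that, for every $c>0$, no subsequence of $\|\rho^n-\rho\|_{cn}$ tends to $0$ in probability.*

*(b) There is a $\lambda$ such that $\inf_n\sup_t|\mathbf E\rho^n_t-\rho_t|>0$.*

*Proof. Step 1: the arrival rates.* Resonance at scale $h$ implies $\mathbf E\sin(\pi S/h)\le-\mathbf E\sin^2(\pi S/h)$. By the Riemann–Lebesgue lemma this fails for small $h$. So we can choose a resonant scale $h$ for which $h/2$ is not resonant. Rescale time so that $h=1$.

Then $S>1$ and $J=\lceil S\rceil$ is even. The fractional part $V=S-J+1$ satisfies $\mathbf P(V<1/2)>0$, since otherwise $1/2$ would be a resonant scale. Choose an even $j_0$ and $0<x_0<x_1<1/2$ with
$$\pi_0:=\mathbf P(J=j_0,\ x_0<V<x_1)>0.$$
Choose an integer $k_0\ge j_0$ with $\sum_{k>k_0}\mathbf P(J\ge k)\le1/4$. Put $\alpha=1/k_0$ and $\eta=\alpha/16$.

Since $F$ has a density, $\gamma(\delta)=\sup_x\mathbf P(S\in x+[0,\delta]+\mathbb Z)$ tends to $0$ with $\delta$. Choose decreasing $\delta_k\in(0,x_0)$ such that $d_k=k\gamma(\delta_k)$ satisfies $\sum_{k\ge1}d_k\le\eta$.

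Define $\lambda$ as follows.

- On the *burst* $B_k=(k-\delta_k,k]$, $k\ge1$, it equals $b_k/\delta_k$. Here $b_k=\alpha$ for $k\le k_0$, and $b_k\ge2$ for $k>k_0$.
- On $W=\bigcup_{k\ge k_0}[k+x_1,k+\frac12]$ it equals a constant $\varepsilon\in[0,\pi_0\alpha/(8m)]$.
- Elsewhere it is zero.

Since $S>1$, the scaled amount admitted in any interval $(i-1,i]$ is at most $1$. So the fluid departures during $B_k$, and the expected scaled departures during $B_k$, are at most $d_k$. For $k>k_0$ the fluid system is full at some time in $B_k$. The same holds for the $n$th system if $B_k$ contains at least $n$ arrivals. By Chebyshev's inequality,
$$1-\rho_k\le d_k,\qquad\mathbf E(1-\rho^n_k)\le d_k+4/b_k\qquad(k>k_0).\tag{11}$$

*Step 2: the fluid limit.* Let $a_k\le1$ be the fluid admitted during $B_k$. We show that
$$a_k\ge\alpha/2\ \text{ for all }k,\qquad\rho\le1-\pi_0\alpha/4\ \text{ on }W.\tag{12}$$
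We have $a_k=\alpha$ for $k\le k_0$, because $\rho<1$ before time $k_0$. Let $z_k$ be the contribution of $W$ to the integral (3) at time $k$. Then
$$\rho_k=\sum_{i\le k}a_i\bar F(k-i)-e_k+z_k,\qquad0\le e_k\le\sum_{i\le k}\mathbf P(k-i<S\le k-i+\delta_i).$$
In particular $\sum_ke_k\le\eta$. Put $\underline a_k=\min_{i\le k}a_i\le\alpha$. For $k>k_0$, subtract the identities for $k$ and $k-1$ and use $\rho_k-\rho_{k-1}\ge-d_k$. This gives
$$\begin{aligned}a_k&\ge\sum_{i<k}\mathbf P(J=k-i)\,a_i-d_k-e_{k-1}-(z_k-z_{k-1})\\&\ge\underline a_{k-1}-\alpha\mathbf P(J\ge k)-d_k-e_{k-1}-(z_k-z_{k-1}).\end{aligned}$$

Suppose inductively that $k\ge k_0$ and $\rho<1$ on $W\cap[0,k]$. Then all fluid offered there is admitted, so $(z_i)_{i\le k}$ is nondecreasing and at most $\varepsilon m\le\alpha/8$. Summing the losses in the last display gives
$$\underline a_k\ge\alpha-\alpha/4-2\eta-\alpha/8=\alpha/2.$$
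At least a fraction $\pi_0$ of the fluid admitted in $B_{k+1-j_0}$ departs during $(k,k+x_1)$. Hence $\rho\le1-\pi_0\alpha/2+\varepsilon$ on $[k+x_1,k+\frac12]$. This closes the induction and proves (12).

*Step 3: an alternating sum.* Let $v$ be continuous, zero on $(-\infty,0]$, and constant on each interval of $[0,N]\setminus\bigcup_kB_k$. Put $\bar\omega=\max_{1\le k\le N}\omega_v(k)$. Then
$$\Big|\sum_{k=1}^N(-1)^k(v-F*v)(k)\Big|\le(m+1)\,\bar\omega.\tag{13}$$
Indeed, since $J$ is even,
$$\sum_{k=1}^N(-1)^k\big(v(k)-v(k-J)\big)=\sum_{k=N-J+1}^N(-1)^kv(k),$$
which has absolute value at most $J\bar\omega/2$. Also $|v(k-S)-v(k-J)|\le\bar\omega$, and this difference vanishes unless $i=k-J+1\ge1$ and $V<\delta_i$. Taking expectations bounds the left side of (13) by $(\mathbf EJ/2+\eta)\bar\omega$.

*Step 4: proof of (a).* Take $\varepsilon>0$ and $b_k=2k^2$ for $k>k_0$. Put $N=\lfloor cn\rfloor$. Suppose $\|\rho^n-\rho\|_N\to0$ in probability along a subsequence, and work along it.

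Lemma 3.4 with $p=4$ and a union bound give $\|X^n\|_N\to0$ in probability. By (4), $\|\Delta^n-F*\Delta^n\|_N\to0$ in probability. By (12), the event $E_n=\{\rho^n<1\text{ on }W\cap[0,N]\}$ has probability tending to $1$.

On $E_n$, Step 3 applies to $v=\Delta^n$. The interval $B_k-S$ meets at most one burst. It meets none unless $S$ is within $\delta_1$ of an integer, which has probability at most $2\eta\le1/2$. So $F*\Delta^n$ oscillates by at most $\bar\omega/2$ on $B_k$, and
$$\bar\omega\le2\|\Delta^n-F*\Delta^n\|_N+\bar\omega/2.$$
Thus $\bar\omega\to0$ in probability. Moreover $\sum_{k\ge1}\mathbf E|\rho^n_k-\rho_k|\to0$, by (7), (11) and dominated convergence. From (4) and (13) we conclude that
$$U_n:=\sum_{k=1}^N(-1)^kX^n_k\to0\quad\text{in probability}.$$

On the other hand, $nU_n$ is the integral of
$$H(u,x)=\sum_{k=1}^N(-1)^k\mathbf 1_{\{u\le k<u+x\}}\in\{0,\pm1\}$$
against the compensated point process of admitted jobs. Its quadratic variation is at most $nA^n_N\le nN$. The Burkholder–Davis–Gundy inequality gives $\sup_n\mathbf EU_n^4<\infty$, so $\mathbf EU_n^2\to0$.

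Now let $u\in W\cap[0,N-j_0]$. If $J=j_0$ and $V<x_1$, the interval $[u,u+S)$ contains exactly $j_0-1$ integers, all in $[1,N]$. This number is odd, so $H(u,S)^2=1$. Therefore
$$\mathbf EU_n^2=\frac1n\,\mathbf E\int_0^N\!\!\int H(u,x)^2F(dx)\,dK^n_u\ \ge\ \frac{\pi_0\varepsilon}n\,\mathrm{Leb}\big(W\cap[0,N-j_0]\big)\,\mathbf P(E_n).$$
The right side has a positive limit, a contradiction.

*Step 5: proof of (b).* Take $\varepsilon=0$. For $k>k_0$ take $b_k=2k^2$ if $k$ is even and $b_k=2$ if $k$ is odd. Fix $n$ and apply (13) to $v=\mathbf EK^n$, for which $v-F*v=\mathbf E\rho^n$ and $\bar\omega\le1$. It follows that the partial sums of $\sum_k(-1)^k\mathbf E(1-\rho^n_k)$ are bounded. The even terms are summable by (11), so the odd terms are summable too.

For odd $k>k_0$, the burst $B_k$ is empty with probability $e^{-2n}$, independently of the past. Hence
$$\mathbf E(1-\rho^n_k)\ge e^{-2n}\,\mathbf E(1-\rho^n_{k-\delta_k}).$$
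So $\mathbf E\rho^n_{k-\delta_k}\to1$ along odd $k$. By (12), however, $\rho_{k-\delta_k}\le1-a_k+d_k\le1-\alpha/4$. ∎

By (7), the weak law holds on horizons $o(\sqrt n)$ for every $F$. The next result shows that this general range cannot be enlarged, and neither can the range in Theorem 3.5(iii).

**Proposition 3.12.** *Let Assumption 3.1 hold.*

*(a) If $\limsup_n n^{-1}\log T_n>0$, there is a constant $\lambda$ for which $\|\rho^n-\rho\|_{T_n}$ does not tend to $0$ in probability.*

*(b) If $F$ is carried by $[26,27]$, there is a bounded, eventually periodic $\lambda$ with the following property. For every $c>0$ there is $c'>0$ such that $\mathbf P(\|\rho^n-\rho\|_{c\sqrt n}>c')\to1$.*

*Proof.* (a) Suppose $T_n\ge e^{cn}$ along a subsequence, and let $0<\lambda<1/(2m)$. Then $\rho\le\lambda m$. The number of arrivals in $(k-1,k]$ with service time above $1$ is Poisson with mean $n\lambda q$. By Stirling's formula it is at least $2\lambda mn$ with probability at least $e^{-C\lambda n-o(n)}$.

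On that event, either one of these jobs is blocked or all are present at time $k$. In both cases $|\rho^n-\rho|_k\ge\lambda m$. The events are independent over $k$. If $C\lambda<c$, then along the subsequence one of them occurs before $T_n$ with probability tending to $1$.

(b) In each cycle $[40k,40k+40]$, $k\ge0$, admit arrivals only in five windows. Times in the table are relative to the start of a cycle.

| Window | Interval | $\lambda$ | Its jobs depart during |
|---|---|---|---|
| 1 | $[2,3]$ | $0.1$ | $(28,30)$, same cycle |
| 2 | $[14,15]$ | $0.1$ | $(0,2)$, next cycle |
| 3 | $[19,20]$ | $2$ ($0.5$ if $k=0$) | $(5,7)$, next cycle |
| 4 | $[30,31]$ | $0.1$ | $(16,18)$, next cycle |
| 5 | $[39,40]$ | $2$ | $(25,27)$, next cycle |

Let $n\xi^k_i$ and $na^k_i$ be the numbers of jobs offered and admitted in window $i$ of cycle $k$. With probability tending to $1$, all $\xi^k_i$ with $k\le c\sqrt n$ are within $0.01$ of their means. Work on this event.

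No job departs during a window. So window 5 fills the system, and so does window 3 when $k\ge1$. Thus $a^k_5=1-\rho^n_{40k+39}$, and $a^0_5=1-\xi^0_2-\xi^0_3-\xi^0_4$.

As long as $a^{k-1}_5\in[0.2,0.4]$, we have $a_3^{k-1}\ge1-0.4-0.22$. Then windows 2 and 4 of cycle $k$ admit all their arrivals. Up to and including the first exit of $a^k_5$ from $[0.2,0.4]$, therefore,
$$a^k_5=a^{k-1}_5+\min\{\xi^k_1,\xi^{k-1}_2\}-\xi^k_4 .$$
Letting $n\to\infty$ with $k$ fixed and using (7) gives $\rho_{40k+39}=0.7$.

The variables $\min\{\xi^k_1,\xi^{k-1}_2\}-\xi^k_4$ are i.i.d. with variance $O(1/n)$. By the central limit theorem their mean is asymptotic to $-(10\pi n)^{-1/2}$. Their sum over the cycles in $[0,c\sqrt n]$ thus converges in probability to a negative constant. So, with probability tending to $1$, $a^k_5$ either leaves $[0.2,0.4]$ or ends a fixed distance below $0.3$. ∎

### 3.5. Related processes

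The integrated fraction of occupied servers and the blocked arrivals inherit bounds that do not depend on where the time interval lies.

**Corollary 3.13.** *Let Assumption 3.1 hold with $F$ not resonant. For every $\lambda$, $n$ and $0\le s<t$,*
$$\mathbf E\int_s^t|\rho^n_u-\rho_u|\,du\le\frac{C(t-s)}{\sqrt n},\qquad\Big|\int_s^t\big(\mathbf P(\rho^n_u=1)-(1-w_u)\big)\lambda_u\,du\Big|\le\frac{C(1+t-s)}{\sqrt n}.$$

*Proof.* The second integral equals $\mathbf E(\Delta^n_t-\Delta^n_s)$. Both bounds follow from (8) and Lemma 3.4 with $p=1$. ∎

## 4. Conclusions

For service laws with a density and a finite mean, the support of the law decides whether the fluid limit survives on long horizons for every arrival rate. Without resonance, the FSLLN holds for all arrival rates exactly on the horizons $e^{o(n)}$, and the mean error is $O(n^{-1/2})$ uniformly in time. With resonance, the weak law holds for all arrival rates on horizons $o(\sqrt n)$ and fails for some rate on horizons of order $n$. Proposition 3.12 shows that failure can already occur at order $\sqrt n$. We have not determined the exact threshold between $\sqrt n$ and $n$ for each resonant law.
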